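\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{ex}{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\mm{\mathfrak{m}}

\begin{document}

\title[Sign-Invariance on Delineable Varieties]
{An Elementary Proof of the McCallum--Brown Sign-Invariance Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper concerns a lifting theorem for Cylindrical Algebraic Decomposition (CAD) with two equational constraints $f=g=0$. Suppose that their variety is delineable over a connected cell, and that a nonzero generalised resultant of $f$, $g$ and a third polynomial $h$ is order-invariant in that cell. The theorem says, under a further non-singularity hypothesis, that $h$ has constant sign on each section of the variety. It was announced in [McCallum \& Brown, 2009], then corrected and proved in [Davenport, England, McCallum \& Uncu, 2023] using the local theory of analytic functions of several variables.

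We give a short, self-contained proof whose tools are Nakayama's lemma, Cramer's rule and the second derivative test. It does not need the non-singularity hypothesis, and it applies without change to $t$ constraints in $t$ eliminated variables, for any $t\ge1$.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the theorem proved by Davenport, England, McCallum and Uncu in \cite[Theorem 5.3]{DEMU}, which is the corrected form of a statement of McCallum and Brown \cite[Theorem 4.2]{MB}. It is one of two results that allow a quantifier elimination procedure to remove two variables in one step when the input has two equational constraints. Our purpose is to give it a simpler proof.

\subsection{CAD with equational constraints}

Collins' method of Cylindrical Algebraic Decomposition (CAD) \cite{Collins} first projects a set of polynomials to spaces of lower dimension, and then builds cells back up by lifting. If the input formula implies some equations, the signs of its other polynomials matter only where those equations hold, and so fewer projection polynomials are needed.

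McCallum \cite[Theorem 2.2]{McC99} justified such a saving for one equation. McCallum and Brown \cite{MB} treated two equations together, by means of two theorems. The first gives conditions under which the variety of the equations splits into sections over a cell. The second, with which we are concerned, gives conditions under which another polynomial has constant sign on each section. More recent work \cite{DEM,MBM} develops the theory of projections that remove one variable at a time. The only proof of the second theorem known to us is that of \cite[\S5.2]{DEMU}.

\subsection{Plan and contributions}

Section \ref{sec:statement} gives the definitions, states the theorem and the more general form that we prove, and describes the earlier proof. Section \ref{sec:lemmas} proves two classical facts about polynomial maps from first principles.

Section \ref{sec:proof} contains the new argument. We let the base point move along a suitable complex line. This supplies one extra unknown, so that the constraints together with $h$ become a system with as many equations as unknowns. Such a system obeys a minimum modulus principle, which shows that along a section $h$ is locally either zero or bounded away from zero. The theorem then follows by continuity. We close that section with examples, and note in Section \ref{sec:future} what is left untreated.

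\section{Delineable Varieties and Sign-Invariance}
\label{sec:statement}

\subsection{Notation}

Let $n,t\ge1$, and write $x=(x_1,\dots,x_n)$ for the base variables and $w=(w_1,\dots,w_t)$ for those to be eliminated. When $t=2$ we also write $w=(y,z)$. On $\C^N$ we use the inner product $\langle u,u'\rangle=\sum_i u_i\overline{u'_i}$ and its norm $|u|$.

The \emph{order} of a nonzero polynomial $R\in\R[x]$ at a point is the least total degree of a term in its Taylor expansion there. We call $R$ \emph{order-invariant} in $S\subseteq\R^n$ if it has the same order at all points of $S$. A \emph{generalised resultant} of $f_1,\dots,f_t,h\in\R[x,w]$ with respect to $w$ is any element of $(f_1,\dots,f_t,h)\cap\R[x]$. It therefore vanishes at the $x$-part of every complex common zero of these polynomials.

The \emph{multiplicity} of a zero $p$ of a polynomial map $G:\C^t\to\C^t$ is
\[
\dim_{\C}\ \C[[w]]\big/\big(G_1(p+w),\dots,G_t(p+w)\big).
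\]
For $t=1$ this is the multiplicity of a root. For $t=2$ it is the usual intersection multiplicity of two plane curves \cite[\S3.3]{Fulton}.\footnote{Replacing the local ring used in \cite{Fulton} by its completion does not change the dimension. If the first curve is locally a graph $z=\xi(y)$, then eliminating $z$ shows that the dimension is the order of vanishing of $G_2(y,\xi(y))$, which is the form used in \cite{DEMU}.}

\begin{defn}[\cite{MB}]\label{def:delin}
Let $V$ be the real variety of $f,g\in\R[x,y,z]$ and let $S$ be a submanifold of $\R^n$. Then $V$ is \emph{analytic delineable} on $S$ if:
\begin{itemize}
\item[(a)] $V\cap(S\times\R^2)$ is the disjoint union of the graphs of finitely many analytic maps $\theta_j:S\to\R^2$, called the \emph{sections} of $V$ over $S$; and
\item[(b)] for each $j$, the multiplicity of $\theta_j(b)$ as a zero of $\big(f(b,y,z),g(b,y,z)\big)$ is a positive integer $m_j$ independent of $b\in S$.
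\end{itemize}
\end{defn}

\subsection{Statement of the theorem}

\begin{thm}[{\cite[Theorem 4.2]{MB}, as corrected in \cite[Theorem 5.3]{DEMU}}]\label{thm:MB}
Suppose that $f,g,h\in\R[x,y,z]$ have positive degrees with respect to $y$ and $z$, and that $R\in\R[x]$ is a nonzero generalised resultant of $f,g,h$. Suppose that $S\subseteq\R^n$ is a connected submanifold such that:
\begin{itemize}
\item[(i)] the real variety $V$ of $f$ and $g$ is analytic delineable on $S$;
\item[(ii)] $R$ is order-invariant in $S$;
\item[(iii)] $f$, $g$ and the partial derivatives $f_y,f_z,g_y,g_z$ have no common zero in $S\times\R^2$.
\end{itemize}
Then $h$ has constant sign ($+$, $-$ or $0$) on each section of $V$ over $S$.
\end{thm}

Our proof looks at one section at a time and uses only some of these hypotheses, so we state exactly what it proves.

\begin{thm}\label{thm:main}
Let $F=(f_1,\dots,f_t)$, where $f_1,\dots,f_t,h\in\R[x,w_1,\dots,w_t]$, and let $R\in\R[x]$ be a nonzero generalised resultant of $f_1,\dots,f_t,h$. Let $S\subseteq\R^n$ be a connected set in which $R$ is order-invariant. Let $\theta:S\to\R^t$ be continuous, and suppose there is a positive integer $m$ such that, for every $b\in S$, the point $\theta(b)$ is a zero of $F(b,\cdot)$ of multiplicity $m$. Then $h(b,\theta(b))$ has the same sign for all $b\in S$.
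\end{thm}

Theorem \ref{thm:MB} follows by taking $F=(f,g)$, $\theta=\theta_j$ and $m=m_j$. The case $t=1$ contains \cite[Theorem 2.2]{McC99}, since the resultant of two polynomials of positive degree lies in the ideal they generate. For general $t$ we obtain the second of the two lifting theorems anticipated in \cite[\S5.3]{DEMU}.

\subsection{Prior work on the proof}
\label{subsec:prior}

The proof in \cite{DEMU} constructs a local analytic resultant $R^*$. Hypothesis (iii) and Hensel's lemma are used to solve one equation for one variable. The Weierstrass preparation and division theorems then turn the other two functions into polynomials in the remaining variable, and $R^*$ is the resultant of these. Continuity of roots and a divisibility theorem for analytic functions \cite[Theorem 5.1]{BM} show that $R^*$ divides a power of $R$. A lemma on the orders of factors \cite[Lemma A.3]{McC88} makes $R^*$ order-invariant. Finally, an extension of a theorem on plane curves from \cite{Walker} relates the vanishing of $R^*$ to that of $h$ on the section.

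We keep the opening move of that proof, which reduces the theorem to a local statement by connectedness. We construct no resultant and use none of the results just listed.

Our ingredients are individually familiar. Both lemmas of Section \ref{sec:lemmas} are consequences of the classical principle that the number of zeros of a holomorphic map is conserved under perturbation, for which see \cite[Chapter 5]{AGV}. We prove them directly, so that this principle is not assumed. The first proof begins with a standard fact about finite-dimensional local algebras, and the second adapts the textbook proof of the weak maximum principle by a quadratic perturbation. Factoring an order-invariant polynomial along transversal lines is also an established device in CAD theory: see \cite{MPP} and \cite[Lemma 2.13]{MBM}. Our contribution is the way these are combined in Section \ref{sec:proof}.

\section{Two Lemmas on Polynomial Maps}
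\label{sec:lemmas}

\subsection{Zeros of constant multiplicity}

The first lemma says that no other zero can approach a zero whose multiplicity stays constant.

\begin{lem}\label{lem:isolated}
Let $G_b:\C^t\to\C^t$, for $b\in S\subseteq\R^n$, be polynomial maps of bounded degree whose coefficients depend continuously on $b$. Suppose that the origin is a zero of every $G_b$, with the same finite multiplicity $m$. Then for each $a\in S$ there is $\rho>0$ such that, for all $b\in S$ near $a$, the map $G_b$ has no zero with $0<|w|\le\rho$.
\end{lem}

\begin{proof}
Let $\mm$ be the maximal ideal of $\C[[w]]$, and let $I_b$ be the ideal generated by the components $G_{b,1},\dots,G_{b,t}$. In the $m$-dimensional algebra $A=\C[[w]]/I_b$, the chain $A\supseteq\mm A\supseteq\mm^2A\supseteq\cdots$ decreases strictly until it reaches $0$, by Nakayama's lemma. Hence $\mm^m\subseteq I_b$. So $I_b/\mm^{m+1}$ is a subspace of codimension $m$ in the finite-dimensional space $\C[[w]]/\mm^{m+1}$, and it contains the classes of $w_1^m,\dots,w_t^m$.

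This subspace is spanned by the classes of the products $w^\alpha G_{b,j}$. Choose pairs $(\alpha,j)$ for which these products, say $P_{b,1},\dots,P_{b,\ell}$, give a basis when $b=a$. They remain independent for $b$ near $a$, because a nonzero minor stays nonzero. As the dimension does not depend on $b$, they still give a basis. Cramer's rule, applied with that minor, now yields identities
\begin{equation}\label{eq:cramer}
w_i^m=\sum_{s=1}^{\ell}c_{is}(b)P_{b,s}(w)+Q_{b,i}(w),\qquad Q_{b,i}\in\mm^{m+1},
\end{equation}
for $1\le i\le t$, with each $c_{is}$ continuous near $a$. By \eqref{eq:cramer}, the $Q_{b,i}$ are polynomials of bounded degree with coefficients continuous in $b$. So there is $C\ge1$ such that $|Q_{b,i}(w)|\le C|w|^{m+1}$ whenever $|w|\le1$ and $b$ is near $a$.

Suppose that $G_b(w)=0$ with $0<|w|\le1$. Then every $P_{b,s}(w)$ vanishes. Choosing $i$ with $|w_i|\ge|w|/\sqrt t$ in \eqref{eq:cramer} gives $t^{-m/2}|w|^m\le C|w|^{m+1}$, that is, $|w|\ge t^{-m/2}/C$. Any positive $\rho<t^{-m/2}/C$ will therefore do.
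\end{proof}

\subsection{A minimum modulus principle}

In the second lemma it is essential that the source and target have the same dimension.

\begin{lem}\label{lem:min}
If a polynomial map $\Phi:\C^N\to\C^N$ has no zero in the ball $|u|\le\rho$, where $\rho>0$, then
\[
|\Phi(0)|\ge\min_{|u|=\rho}|\Phi(u)|.
\]
\end{lem}

\begin{proof}
Take any $\delta>0$ so small that $|\Phi|>\delta\rho$ throughout the ball, and let $p$ minimise
\[
\psi(u)=|\Phi(u)|^2-\delta^2|u|^2
\]
on the ball. Suppose that $|p|<\rho$, and let $J$ be the complex Jacobian matrix of $\Phi$ at $p$. For each $e\in\C^N$, the function $\lambda\mapsto\psi(p+\lambda e)$ of $\lambda\in\C$ has a local minimum at $0$. There its derivative $\partial/\partial\lambda$ vanishes and its Laplacian $4\,\partial^2/\partial\lambda\,\partial\bar\lambda$ is non-negative. These two conditions read
\[
\langle Je,\Phi(p)\rangle=\delta^2\langle e,p\rangle
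\qquad\text{and}\qquad
|Je|^2\ge\delta^2|e|^2.
\]
By the second, the square matrix $J$ is invertible, so we may choose $e$ with $Je=\Phi(p)$. Then
\[
|\Phi(p)|^2=\delta^2\langle e,p\rangle\le\delta^2|e|\rho\le\delta\rho\,|\Phi(p)|,
\]
contrary to the choice of $\delta$. Hence $|p|=\rho$, and
\[
|\Phi(0)|^2=\psi(0)\ge\psi(p)\ge\min_{|u|=\rho}|\Phi(u)|^2-\delta^2\rho^2.
\]
Now let $\delta\to0$.
\end{proof}

\section{The Sign-Invariance Theorem}
\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Put $\eta(b)=h(b,\theta(b))$. Since $S$ is connected, it is enough to show that the sign of $\eta$ is locally constant. At a point where $\eta\ne0$ this follows from continuity. So fix $a\in S$ with $\eta(a)=0$. We show that $\eta(b)=0$ for all $b\in S$ near $a$.

Let $k$ be the order of $R$ in $S$. Choose $v\in\R^n$ at which the degree $k$ part of the Taylor expansion of $R$ about $a$ is nonzero, and write $R(x+\tau v)=\sum_jR_j(x)\tau^j$. Then $R_k(a)\ne0$, and order-invariance gives
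\[
R(b+\tau v)=\tau^k\big(R_k(b)+R_{k+1}(b)\tau+\cdots\big)\qquad\text{for all }b\in S.
\]
The bracket is nonzero for $(b,\tau)$ near $(a,0)$. Combine this with Lemma \ref{lem:isolated}, applied to $G_b(w)=F(b,\theta(b)+w)$. We obtain $\rho>0$ such that, for all $b\in S$ near $a$, all $\tau\in\C$ and all $w\in\C^t$,
\begin{align}
R(b+\tau v)=0,\quad|\tau|\le\rho\quad&\Longrightarrow\quad\tau=0,\label{eq:tau}\\
F(b,\theta(b)+w)=0,\quad|w|\le\rho\quad&\Longrightarrow\quad w=0.\label{eq:w}
\end{align}

For such $b$ consider the polynomial map $\Phi_b:\C^{t+1}\to\C^{t+1}$ given by
\[
\Phi_b(\tau,w)=\big(F(b+\tau v,\theta(b)+w),\ h(b+\tau v,\theta(b)+w)\big),
\]
and note that $|\Phi_b(0)|=|\eta(b)|$. In the ball $B=\{|(\tau,w)|\le\rho\}$ this map can vanish only at the origin. Indeed, at a zero of $\Phi_b$ we have $R(b+\tau v)=0$, because $R\in(f_1,\dots,f_t,h)$. Then \eqref{eq:tau} gives $\tau=0$, after which \eqref{eq:w} gives $w=0$.

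In particular $\Phi_a$ has no zero on the compact sphere $\partial B$. By continuity there is $c>0$ such that $|\Phi_b|\ge c$ on $\partial B$ for all $b\in S$ near $a$. If $\eta(b)\ne0$ for such a $b$, then $\Phi_b$ has no zero in $B$ at all, and Lemma \ref{lem:min} gives $|\eta(b)|\ge c$. But $\eta$ is continuous and $\eta(a)=0$, so $|\eta(b)|<c$ for $b$ near $a$. Hence $\eta(b)=0$ for all $b\in S$ near $a$.
\end{proof}

This also completes the proof of Theorem \ref{thm:MB}.

\subsection{Examples}

In each example $n=2$ and $S$ is the line $x_2=0$. The first shows that Theorem \ref{thm:main} covers cases which hypothesis (iii) excludes.

\begin{ex}
Let $f=y^2-z^2-x_2$, $g=yz-x_1x_2$ and $h=y+z$. Over $S$ the variety of $f$ and $g$ has the single section $y=z=0$, of constant multiplicity $4$, and $f_y,f_z,g_y,g_z$ all vanish on it. The generalised resultant $x_2=(y-z)h-f$ has order $1$ throughout $S$, so Theorem \ref{thm:main} applies. Here $h$ is zero on the whole section.
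\end{ex}

The other two, which have $t=1$, show that the hypotheses behind \eqref{eq:tau} and \eqref{eq:w} are both needed.

\begin{ex}
Let $f=w^2-1$ and $h=(1+w)x_1+(1-w)x_2$. Since $h(x,w)h(x,-w)\equiv4x_1x_2$ modulo $f$, we may take $R=x_1x_2$. This is zero throughout $S$, but its order jumps at the origin. On the section $w=1$, of constant multiplicity $1$, we have $h=2x_1$, which changes sign. So order-invariance of $R$ cannot be weakened to sign-invariance.
\end{ex}

\begin{ex}
Let $f=w(w^2+x_1^2)-x_2$ and $h=w^2+x_1^2$. Then $R=wh-f=x_2$ is order-invariant in $S$, and the only real zero of $f$ over each point of $S$ is $w=0$. On this graph $h=x_1^2$, whose sign is not constant. The multiplicity jumps from $1$ to $3$ at the origin, where the complex zeros $w=\pm ix_1$ arrive, and \eqref{eq:w} fails.
\end{ex}

\section{Future Work}
\label{sec:future}

Removing $t$ variables in one step, as proposed in \cite[\S5.3]{DEMU}, calls for two lifting theorems. Theorem \ref{thm:main} supplies the one about sign-invariance. The other would derive delineability from conditions that include the order-invariance of a generalised discriminant. It is \cite[Conjecture 5.4]{DEMU}, and we have not addressed it, since for us the sections and their constant multiplicities are hypotheses. It would be interesting to know whether restriction to a transversal complex line leads to an equally elementary argument there.

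\end{document}
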